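# Guaranteed Lower Energy Bounds for Cell-Centered Elasticity in Isotropic Voxel Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipoint stress methods condense mixed elasticity into a positive definite system with one displacement vector per cell. We ask whether this system is stiffer or softer than the body it represents. The setting is a uniform square or cubical grid of width $h$ with arbitrary cellwise constant isotropic Lamé parameters $\mu>0$, $\lambda\ge0$. With one rotation per vertex the system can be too stiff, and the weighted rotation used for discontinuous coefficients locks on a stiff inclusion. When stress symmetry is imposed on every subcell, the unknowns and the stencil are unchanged, and in the absence of body forces the discrete energy never exceeds the exact energy. This holds with constant one for every grid size, contrast, and Lamé ratio. In particular, the discrete effective stiffness of a periodic medium is a guaranteed lower bound. Cellwise constant body forces need no correction for Poisson ratios up to $2/5$, and an explicit $O(h^2)$ term otherwise. Lower bounds for Dirichlet eigenvalues follow. The proof uses an explicit symmetric, equilibrated stress reconstruction. It also bounds the energy error by the squared $L^2$ distance of the exact stress from the cellwise constants, with a constant depending only on the dimension and the smallest shear modulus.

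## 1. Introduction

Conforming displacement methods overestimate the stiffness of an elastic body. To bound the stiffness from the other side, one needs a stress field that is exactly symmetric and exactly in equilibrium [17]. Such fields are expensive, particularly in three dimensions. This is an obstacle for composites given as voxel images, where only a few unknowns per cell are affordable.

Multipoint stress methods [1, 2, 14, 20] reach this economy by eliminating stress and rotation around each vertex. The control volume method of Fu and Zhao [9] does so with piecewise constant fields. Fu and Zhong [10] characterize its condensed displacement operator by vertex-local dual norms and build a two-grid preconditioner for it. For discontinuous coefficients they weight the rotation space by $1/\mu$, a device proposed in [1, Remark 4.1]. Since the condensed operator comes from a complementary energy, it is natural to ask whether it errs on the soft side. Duality does not decide this, because the discrete stress is neither symmetric nor in $H(\operatorname{div})$.

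For scalar diffusion, networks that bound the conductance from below go back to Duffin [7], and guaranteed bounds for voxel media are obtained from dual Galerkin problems [12, 18]. In elasticity, the available routes are equilibrium elements [8, 13, 19], equilibrated postprocessing [15], and discretized Hashin–Shtrikman principles [4]. They require face unknowns, a further equilibration step, or a nonlocal operator. We know of no cell-centered displacement matrix for elasticity whose own energy was shown to be a guaranteed bound.

We show that the answer depends on the rotation space. Throughout, the cells are squares or cubes of equal size, and the material is isotropic and constant on each cell with $\lambda\ge0$. Suppose that every subcell carries its own rotation, so that the discrete stress is symmetric. Without body forces, the discrete energy is then at most the exact energy, whatever the arrangement and contrast of the phases. A sparse positive definite system with $d$ unknowns per voxel thus bounds the effective stiffness tensor from below. The bound extends, with explicit corrections, to cellwise constant loads and to Dirichlet eigenvalues. Its error is controlled by a best approximation error, without regularity assumptions and with a constant independent of $\lambda$ and of the largest shear modulus.

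The symmetric stress space is not new. After subcell values are identified with nodal values, it is the lowest-order mass-lumped element that Bécache, Joly, and Tsogka [3] introduced for elastic waves. Our contribution is the comparison with the continuum. Its main ingredient is a material-independent reconstruction that turns a discretely divergence-free stress into an exactly divergence-free one without increasing the complementary energy of any cell.

Enlarging the rotation space is necessary. For every vertex-local space with the usual $d(d-1)/2$ unknowns per vertex, the bound fails on a two-phase laminate under some macroscopic displacement gradient. The weighted space can fail severely. On the inclusion geometry and the grids of [10, Section 5.2], it returns less than one tenth of the true compliance under a torque. Spurious stresses caused by weak symmetry have recently been studied for other constitutive laws in [5]; the examples here need only an isotropic interface.

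Section 2 defines the schemes, and Section 3 constructs the reconstruction. Stability, the lower bounds, and the error estimate are proved in Section 4. Section 5 contains the counterexamples, all of which are analytic.

## 2. Model problem and cell-centered discretization

We state the continuous and discrete problems as complementary energy principles, leaving the rotation space free.

### 2.1. Mixed formulation and energy

Let $d\in\{2,3\}$. The cells $M$ are cubes of side $h$ in a uniform grid. The parameters $\mu>0$ and $\lambda\ge0$ are constant on each cell, and $\mu_0=\min\mu$. Set

$$
\mathcal A\tau=\frac1{2\mu}\bigl(\tau-\theta\operatorname{tr}(\tau)I\bigr),\qquad \theta=\frac{\lambda}{d\lambda+2\mu},\qquad (\tau,\omega)_{\mathcal A}=(\mathcal A\tau,\omega).
$$

Unlabeled norms are $L^2$ norms, so that $\|\tau\|_{\mathcal A}^2\le(2\mu_0)^{-1}\|\tau\|^2$. Let $U_h$ be the cellwise constant vector fields. The operator $\Pi$ takes cell means of vector and matrix fields. It commutes with $\mathcal A$ and is therefore also an $\mathcal A$-orthogonal projection.

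We treat two problems together.

- **(D)** $\Omega$ is a bounded Lipschitz domain formed by cells, the body force is $f\in U_h$, and $u=g$ on $\partial\Omega$ with $g\in H^1(\Omega)^d$. Put $\ell(\tau)=\langle\tau n,g\rangle_{\partial\Omega}$.
- **(P)** $\Omega$ is the unit torus with at least two cells per side, and $f=0$. The displacement is $Hx+u$, where $H\in\mathbb R^{d\times d}$ is given and $u$ is periodic with mean zero. Put $\ell(\tau)=(\tau,H)$.

Let $\Sigma$ be the symmetric matrix fields in $H(\operatorname{div};\Omega)$. The exact stress $\sigma\in\Sigma$ satisfies

$$
(\sigma,\tau)_{\mathcal A}+(u,\operatorname{div}\tau)=\ell(\tau)\quad\forall\tau\in\Sigma,\qquad \operatorname{div}\sigma=-f. \tag{2.1}
$$

We call $\mathcal E=\|\sigma\|_{\mathcal A}^2-2(f,u)$ the energy; it is twice the minimal potential energy. Testing (2.1) with $\sigma$ and with $\tau-\sigma$ gives the classical identity

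$$
2\ell(\tau)-\|\tau\|_{\mathcal A}^2=\mathcal E-\|\sigma-\tau\|_{\mathcal A}^2\qquad\text{if }\tau\in\Sigma,\ \operatorname{div}\tau=-f. \tag{2.2}
$$

In (D) with $g=0$, the quantity $-\mathcal E=(f,u)$ is the compliance. In (P) with symmetric $H$, the formula $\mathcal E=\mathbb C^*H:H$ defines the effective stiffness tensor.

### 2.2. Discrete spaces and mixed scheme

Bisect every cell in each direction. The subcells touching a grid vertex $a$ form the interaction region $\mathcal D_a$. As in [9, 10], the space $\Sigma_h$ consists of the subcellwise constant matrix fields whose normal tractions are continuous across cell faces. No continuity is required inside a cell. Hence $\Sigma_h=\bigoplus_a\Sigma_a$, with $\Sigma_a$ supported in $\mathcal D_a$. Define

$$
\operatorname{div}_h\tau|_M=|M|^{-1}\int_{\partial M}\tau n .
$$

A *rotation space* is a sum $\Gamma=\bigoplus_a\Gamma_a$, where $\Gamma_a$ is any space of subcellwise constant skew fields on $\mathcal D_a$. Let $\Sigma_h^\Gamma=\bigoplus_a\Sigma_a^\Gamma$ be the fields in $\Sigma_h$ that are $L^2$-orthogonal to $\Gamma$. Three choices matter here:

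- $\Gamma^{\rm c}$, the fields constant on each $\mathcal D_a$, used in [9, 10];
- $\Gamma^{\rm w}=\mu^{-1}\Gamma^{\rm c}$, the weighted space of [10, Section 5.2];
- $\Gamma^{\rm s}$, all subcellwise constant skew fields.

The last choice gives the space $\Sigma_h^{\rm s}$ of symmetric fields in $\Sigma_h$, which is contained in every $\Sigma_h^\Gamma$.

Write $g_F$ for the mean of $g$ on a cell face $F$. Set $\ell_h(\tau)=\sum_{F\subset\partial\Omega}\int_F\tau n\cdot g_F$ in (D), and $\ell_h(\tau)=(\tau,H)$ in (P). The scheme seeks $\sigma_h^\Gamma\in\Sigma_h^\Gamma$ and $u_h^\Gamma\in U_h$, with mean zero in (P), such that

$$
(\sigma_h^\Gamma,\tau)_{\mathcal A}+(u_h^\Gamma,\operatorname{div}_h\tau)=\ell_h(\tau)\quad\forall\tau\in\Sigma_h^\Gamma,\qquad \operatorname{div}_h\sigma_h^\Gamma=-f. \tag{2.3}
$$

It is uniquely solvable by Lemma 4.1 below. Its energy is

$$
\mathcal E_h^\Gamma=\max\bigl\{2\ell_h(\tau)-\|\tau\|_{\mathcal A}^2:\ \tau\in\Sigma_h^\Gamma,\ \operatorname{div}_h\tau=-f\bigr\}, \tag{2.4}
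$$

and the maximum is attained at $\sigma_h^\Gamma$. In (D) with $g=0$, we have $\mathcal E_h^\Gamma=-(f,u_h^\Gamma)$. The symbols $\sigma_h,u_h,\mathcal E_h$ without a superscript refer to the *symmetric scheme*, $\Gamma=\Gamma^{\rm s}$.

### 2.3. Local elimination of stress

The spaces $\Sigma_a^\Gamma$ have disjoint supports, so the stress is eliminated vertex by vertex. As in [10, Lemma 4.2], the resulting displacement form is

$$
a_h^\Gamma(v,v)=\sum_a\sup_{0\ne\tau\in\Sigma_a^\Gamma}\frac{(\operatorname{div}_h\tau,v)^2}{\|\tau\|_{\mathcal A}^2}=\sup_{0\ne\tau\in\Sigma_h^\Gamma}\frac{(\operatorname{div}_h\tau,v)^2}{\|\tau\|_{\mathcal A}^2}. \tag{2.5}
$$

For every $\Gamma$, it has $d$ unknowns per cell and couples only cells sharing a vertex.

The symmetric scheme has the smallest local problems. Call the intersection of two adjacent faces of a cell a *ridge*; this is a vertex for $d=2$ and an edge for $d=3$. A field in $\Sigma_h^{\rm s}$ has one diagonal value for each subface and one off-diagonal value for each part of a ridge lying in an interaction region. At an interior vertex this gives $5$ unknowns for $d=2$ and $18$ for $d=3$, in place of $8$ and $36$.

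## 3. An equilibrated stress reconstruction

We replace a discrete stress by a field in $\Sigma$ with the same cell means and the same mean tractions. We then compare the two energies on a single cell.

### 3.1. Reference fields and reconstruction

Let $Q=(-1,1)^d$, let $\langle\cdot\rangle$ denote the mean over $Q$, and put $\epsilon_j=\operatorname{sgn}x_j$. For $i\ne j$ define

$$
S^{ij}(x)=\begin{cases}-\epsilon_i\,(e_i\otimes e_i+e_j\otimes e_j),&|x_i|>|x_j|,\\[2pt] \ \ \epsilon_j\,(e_i\otimes e_j+e_j\otimes e_i),&|x_j|>|x_i|.\end{cases}
$$

In two dimensions these are constant-stress fields on a square cut along its diagonals, of the type used in equilibrium elements [8].

The interfaces between the pieces have normal $\epsilon_ie_i-\epsilon_je_j$. Both matrices map this vector to $-e_i+\epsilon_i\epsilon_je_j$, so $\operatorname{div}S^{ij}=0$. The outward traction of $S^{ij}$ is $e_i$ on both faces $x_j=\pm1$, it is $-e_i$ on both faces $x_i=\pm1$, and it vanishes on the remaining faces. Also $\langle S^{ij}\rangle=0$.

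Let $\tau\in\Sigma_h^{\rm s}$, and identify a cell with $Q$ by translation and dilation, without rescaling the values of $\tau$. Put

$$
\bar\tau=\langle\tau\rangle,\qquad \tau^j=\langle\epsilon_j\tau\rangle,\qquad t_{ij}=(\tau^j)_{ij},\qquad \delta_i=\sum_{j}t_{ij}.
$$

The reconstruction on this cell is

$$
R\tau=\bar\tau+\sum_{i=1}^d\rho_i,\qquad \rho_i=\delta_ix_i\,e_i\otimes e_i+\sum_{j\ne i}t_{ij}S^{ij}. \tag{3.1}
$$

It does not depend on the material.

**Lemma 3.1** (Equilibrium and moments). *For every $\tau\in\Sigma_h^{\rm s}$,*

$$
R\tau\in\Sigma,\qquad \operatorname{div}R\tau=\operatorname{div}_h\tau,\qquad \Pi R\tau=\Pi\tau,\qquad \ell(R\tau)=\ell_h(\tau).
$$

*Proof.* The mean outward traction of $\tau$ on the face $x_j=\pm1$ is $\pm\bar\tau e_j+\sum_it_{ij}e_i$. The traction of $R\tau$ on that face is the constant

$$
\pm\bar\tau e_j+\sum_{i\ne j}t_{ij}e_i+\Bigl(\delta_j-\sum_{k\ne j}t_{jk}\Bigr)e_j ,
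$$

which is the same vector. Mean tractions of $\tau$ are single-valued across faces, so $R\tau\in\Sigma$.

On $Q$ the divergence of $R\tau$ is the constant vector $\delta$. By the divergence theorem, the physical divergence is

$$
\operatorname{div}R\tau=\frac2h\,\delta=\operatorname{div}_h\tau . \tag{3.2}
$$

Each $\rho_i$ has mean zero. The statement about $\ell$ follows from the traction identity in (D) and from the equality of means in (P). ∎

### 3.2. Comparison of cell energies

Let $\chi_M=1$ if $\lambda>4\mu$ on $M$, and $\chi_M=0$ otherwise. The threshold corresponds to the Poisson ratio $2/5$.

**Lemma 3.2** (Cell energy inequality). *For every $\tau\in\Sigma_h^{\rm s}$ and every cell $M$,*

$$
\|R\tau\|_{\mathcal A,M}^2\le\|\tau\|_{\mathcal A,M}^2+\chi_M\frac{h^2}{24\mu}\|\operatorname{div}_h\tau\|_M^2 . \tag{3.3}
$$

*Proof.* Write $W(\tau)=2\mu\,\mathcal A\tau:\tau=|\tau|^2-\theta(\operatorname{tr}\tau)^2$.

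We first bound the discrete energy from below. The functions $1,\epsilon_1,\dots,\epsilon_d$ are orthonormal, so

$$
\langle W(\tau)\rangle\ge W(\bar\tau)+\sum_jW(\tau^j).
$$

The matrix $\tau^j$ is symmetric, so its off-diagonal part contributes at least $2\sum_{i\ne j}t_{ij}^2$ to $W(\tau^j)$. For its diagonal part, apply Cauchy–Schwarz in the $\mathcal A$-inner product, using $\mathcal A^{-1}(e_j\otimes e_j):(e_j\otimes e_j)=\lambda+2\mu$. This part contributes at least $\alpha t_{jj}^2$, where $\alpha=2\mu/(\lambda+2\mu)$. Regrouping by the first index gives

$$
\langle W(\tau)\rangle\ge W(\bar\tau)+\sum_i\Bigl(\alpha t_{ii}^2+2\sum_{j\ne i}t_{ij}^2\Bigr). \tag{3.4}
$$

Next we compute the energy of $R\tau$. A coordinate reflection $P$ acts on stresses by $\rho\mapsto P\rho(P\,\cdot)P$, and this action preserves $\langle W\rangle$. The field $\rho_i$ is odd under the reflection in $x_i$ and even under the others. The $\rho_i$ are therefore mutually orthogonal in the energy. They also have mean zero, so

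$$
\langle W(R\tau)\rangle=W(\bar\tau)+\sum_i\langle W(\rho_i)\rangle . \tag{3.5}
$$

Fix $i$ and abbreviate

$$
t=t_{ii},\qquad s=\sum_{j\ne i}t_{ij},\qquad q=\sum_{j\ne i}t_{ij}^2 .
$$

Then $\delta_i=t+s$, and $q\ge s^2/2$ because $d\le3$. For $j\ne i$ write

$$
\epsilon_i\mathbf 1_{\{|x_i|>|x_j|\}}=x_i+\zeta_j .
$$

The function $\zeta_j$ depends only on $(x_i,x_j)$ and has mean zero in $x_j$ for each $x_i$. Thus $x_i$ and the $\zeta_j$ are mutually orthogonal, with $\langle x_i^2\rangle=1/3$ and $\langle\zeta_j^2\rangle=1/2-1/3=1/6$. The diagonal entries and the trace of $\rho_i$ are

$$
(\rho_i)_{ii}=tx_i-\sum_{j\ne i}t_{ij}\zeta_j,\qquad (\rho_i)_{jj}=-t_{ij}(x_i+\zeta_j),\qquad \operatorname{tr}\rho_i=(t-s)x_i-2\sum_{j\ne i}t_{ij}\zeta_j .
$$

The off-diagonal entries contribute $q$ to $\langle|\rho_i|^2\rangle$. Consequently

$$
\langle|\rho_i|^2\rangle=\frac{t^2}3+\frac q6+\frac q2+q=\frac{t^2+5q}{3},\qquad \langle(\operatorname{tr}\rho_i)^2\rangle=\frac{(t-s)^2+2q}{3}.
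$$

The $i$th term of (3.5) therefore exceeds that of (3.4) by $F/3$, where

$$
F=(1-3\alpha)t^2-q-\theta\bigl((t-s)^2+2q\bigr).
$$

If $\lambda\le4\mu$, then $\alpha\ge1/3$ and $F\le0$. If $\lambda>4\mu$, then $\theta>2/7$ in both dimensions, and

$$
F\le t^2-\frac27(t-s)^2-\frac{11}{14}s^2=(t+s)^2-\frac{(2t+5s)^2+4s^2}{14}\le\delta_i^2 .
$$

Hence $\langle W(R\tau)\rangle\le\langle W(\tau)\rangle+\chi_M|\delta|^2/3$. Multiply by $|M|/(2\mu)$ and use (3.2). ∎

Two special cases will be used repeatedly. If $\operatorname{div}_h\tau=0$, then $\|R\tau\|_{\mathcal A}\le\|\tau\|_{\mathcal A}$. Applying the lemma with $\lambda=0$ and $2\mu=1$ shows that $\|R\tau\|\le\|\tau\|$ for every $\tau\in\Sigma_h^{\rm s}$.

## 4. Analysis of the symmetric scheme

We first prove stability, then derive the lower bounds from Lemma 3.2, and finally estimate their accuracy.

### 4.1. Discrete shear stability

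In (D), extend $v\in U_h$ by zero. Let $\partial_jv$ be its difference quotient across the faces normal to $e_j$. The jump norm of [10] is

$$
\|v\|_{1,h}^2=h^d\sum_j\sum_{F\perp e_j}|\partial_jv(F)|^2 .
$$

**Lemma 4.1** (Discrete Korn inequality). *For every $v\in U_h$,*

$$
\sup_{0\ne\tau\in\Sigma_h^{\rm s}}\frac{(\operatorname{div}_h\tau,v)}{\|\tau\|}\ge\frac12\|v\|_{1,h}. \tag{4.1}
$$

*Consequently $a_h^\Gamma(v,v)\ge\frac12\mu_0\|v\|_{1,h}^2$ for every rotation space.*

*Proof.* We work on the infinite grid in (D) and on the torus in (P). Each subcell touches one cell face normal to each $e_j$. Let $\nabla_hv$ be the subcellwise constant field whose $j$th column is $\partial_jv$ on that face. Summation by parts gives $(\operatorname{div}_h\tau,v)=-(\tau,\nabla_hv)$.

Let $m_i$ average two neighboring values in direction $i$. Define a symmetric discrete stress $\varepsilon$ by

$$
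\varepsilon_{jj}=\partial_jv_j,\qquad \varepsilon_{ij}=\tfrac12(m_i\partial_jv_i+m_j\partial_iv_j)\quad(i\ne j).
$$

The first value is used on the subcells touching a face normal to $e_j$. The second is used on those touching a ridge normal to $e_i$ and $e_j$. Each value is the mean of the corresponding entry of $\operatorname{sym}\nabla_hv$ over these subcells. Hence $-(\operatorname{div}_h\varepsilon,v)=\|\varepsilon\|^2$. Restricting $\varepsilon$ to $\Omega$ gives a field in $\Sigma_h^{\rm s}$ with the same pairing and no larger norm. It thus suffices to prove $2\|\varepsilon\|^2\ge\frac12\|v\|_{1,h}^2$.

Let $z$ be the Fourier coefficient of $v$ at frequency $\xi$, and put $s_j=\sin(\xi_j/2)$, $c_j=\cos(\xi_j/2)$. Apart from the factor $4/h^2$, the symbol of $2\|\varepsilon\|^2$ is

$$
2\sum_is_i^2|z_i|^2+\sum_{i<j}|c_is_jz_i+c_js_iz_j|^2=\Bigl|\sum_ic_is_iz_i\Bigr|^2+\sum_i\bigl(x_i+x_i^2+(1-x_i)y_i\bigr)|z_i|^2,
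$$

where $x_i=s_i^2\in[0,1]$ and $y_i=\sum_{j\ne i}s_j^2\in[0,2]$. The corresponding symbol of $\|v\|_{1,h}^2$ is $\sum_i(x_i+y_i)|z_i|^2$. The inequality

$$
x+x^2+(1-x)y\ge\tfrac12(x+y)
$$

is affine in $y$. It is clear for $y=0$, and for $y=2$ it reads $x^2-\frac32x+1\ge0$. This proves (4.1). The last assertion follows from (2.5) and $\Sigma_h^{\rm s}\subset\Sigma_h^\Gamma$. ∎

For constant coefficients, the lemma proves the hypothesis of [10, Lemma 4.5], which was checked there only numerically in three dimensions.

It also lets the solver of [10] be reused. Let $I_a$ equal $I$ on $\mathcal D_a$ and zero elsewhere, and put $(D_hv)_a=|\mathcal D_a|^{-1/2}(\operatorname{div}_hI_a,v)$. For (D) on the unit cube with constant coefficients, [10, Theorem 4.6] gives

$$
a_h^{\rm c}(v,v)\le C\bigl(\mu\|v\|_{1,h}^2+\lambda|D_hv|^2\bigr),
$$

with $C$ independent of $h$ and $\lambda/\mu$. Taking $\tau=I_a$ in (2.5) gives $a_h^{\rm s}(v,v)\ge\lambda|D_hv|^2$. Hence $a_h^{\rm s}\le a_h^{\rm c}\le3Ca_h^{\rm s}$ in that setting, and any preconditioner for one form serves for the other.

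### 4.2. Guaranteed lower bounds

**Theorem 4.2** (One-sided energy bound). *For (D) and (P), with any cellwise constant $\mu>0$ and $\lambda\ge0$, the symmetric scheme satisfies*

$$
\mathcal E_h+\|\sigma-R\sigma_h\|_{\mathcal A}^2\le\mathcal E+\frac{h^2}{24}\sum_M\frac{\chi_M}{\mu_M}\|f\|_M^2 . \tag{4.2}
$$

*In particular, $\mathcal E_h\le\mathcal E$ whenever $f$ vanishes on all cells with $\lambda>4\mu$.*

*Proof.* By Lemma 3.1, the field $R\sigma_h$ is admissible in (2.2), and $\ell(R\sigma_h)=\ell_h(\sigma_h)$. Subtracting (2.4) gives

$$
\mathcal E-\mathcal E_h=\|\sigma-R\sigma_h\|_{\mathcal A}^2+\|\sigma_h\|_{\mathcal A}^2-\|R\sigma_h\|_{\mathcal A}^2 . \tag{4.3}
$$

Now sum (3.3) over the cells. ∎

For (P), define the discrete effective tensor by $\mathcal E_h=\mathbb C_h^*H:H$.

**Corollary 4.3** (Effective stiffness). *As quadratic forms on symmetric matrices,*

$$
\Bigl(\int_\Omega\mathcal A\Bigr)^{-1}\le\mathbb C_h^*\le\mathbb C^* .
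$$

*Proof.* The right inequality is Theorem 4.2 with $f=0$. For the left one, restrict (2.4) to constant symmetric stresses. ∎

An inexact solve can also be certified. For $v\in U_h$ let

$$
\mathcal F_h(v)=\max_{\tau\in\Sigma_h^{\rm s}}\bigl\{2\ell_h(\tau)-2(v,\operatorname{div}_h\tau)-\|\tau\|_{\mathcal A}^2\bigr\}-2(f,v),
$$

which is evaluated vertex by vertex. Then $\mathcal F_h(v)=\mathcal E_h+a_h^{\rm s}(v-u_h,v-u_h)$. By Lemma 4.1, $\mathcal E_h\ge\mathcal F_h(v)-2\mu_0^{-1}\|r\|_{-1,h}^2$, where $r$ is the residual of $v$ and $\|\cdot\|_{-1,h}$ is dual to the jump norm.

The next bound has the form introduced for nonconforming methods in [6, 16] and obtained for conforming mixed methods, including elasticity, in [11]. For (D) with $g=0$ and unit density, let $\Lambda_1\le\Lambda_2\le\cdots$ be the eigenvalues of the elasticity operator. Let $\Lambda_{k,h}$ be those of $a_h^{\rm s}$ relative to the $L^2$ product on $U_h$.

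**Corollary 4.4** (Eigenvalues). *For $1\le k\le\dim U_h$,*

$$
\Lambda_k\ge\frac{\Lambda_{k,h}}{1+c_*h^2\Lambda_{k,h}/\mu_0},\qquad c_*=\frac1{24}+\frac1{\pi^2}.
$$

*Proof.* Let $T$ and $T_h$ be the exact and discrete solution operators. Theorem 4.2 says that $\Pi T\Pi\le T_h+h^2/(24\mu_0)$ on $U_h$. The operator $T^{1/2}\Pi T^{1/2}$ has the same nonzero eigenvalues as $\Pi T\Pi$.

For $\phi\in L^2(\Omega)^d$, the field $w=T^{1/2}\phi$ lies in $H_0^1(\Omega)^d$ and has elastic energy $\|\phi\|^2$. The Poincaré inequality on cubes and Korn's inequality in $H_0^1$ give

$$
\|w-\Pi w\|^2\le\frac{h^2}{\pi^2}\|\nabla w\|^2\le\frac{2h^2}{\pi^2}\|\operatorname{sym}\nabla w\|^2\le\frac{h^2}{\pi^2\mu_0}\|\phi\|^2 .
$$

Thus $T\le T^{1/2}\Pi T^{1/2}+h^2/(\pi^2\mu_0)$. The min–max principle yields $\Lambda_k^{-1}\le\Lambda_{k,h}^{-1}+c_*h^2/\mu_0$. ∎

### 4.3. Parameter-uniform error estimate

Put $\operatorname{osc}_h=\|\sigma-\Pi\sigma\|$. In this subsection, $C$ depends only on $d$. The next proof uses the standard bubble-function and averaging techniques of a posteriori analysis.

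**Lemma 4.5** (Equilibrated approximation). *There is $\tau_*\in\Sigma_h^{\rm s}$ with $\operatorname{div}_h\tau_*=-f$ and $\|\sigma-\tau_*\|\le C\operatorname{osc}_h$. Moreover, $h\|f\|\le C\operatorname{osc}_h$.*

*Proof.* Write $\bar\sigma=\Pi\sigma$, and let $j_F$ be the jump of $\bar\sigma n$ across an interior face $F$. For $w\in H_0^1(\Omega)^d$, or periodic $w$ in (P), we have $(\sigma,\nabla w)=(f,w)$. Taking for $w$ a cell bubble times $f$, and then a face bubble times $j_F$, gives

$$
h\|f\|_M\le C\|\sigma-\bar\sigma\|_M,\qquad h^{d/2}|j_F|\le C\|\sigma-\bar\sigma\|_{M\cup M'}, \tag{4.4}
$$

where $M$ and $M'$ share $F$.

Define $\tau^0\in\Sigma_h^{\rm s}$ by averaging. Next to a face normal to $e_j$, let $\tau_{jj}^0$ be the mean of $\bar\sigma_{jj}$ over the cells containing that face. Next to a ridge normal to $e_i$ and $e_j$, let $\tau^0_{ij}$ be the mean of $\bar\sigma_{ij}$ over the cells containing that ridge. Since $\Omega$ is Lipschitz or a torus, the latter cells are connected through faces normal to $e_i$ or $e_j$. Since $\bar\sigma$ is symmetric, the jump of $\bar\sigma_{ij}$ across either kind of face is a component of $j_F$. Thus (4.4) gives $\|\tau^0-\bar\sigma\|\le C\operatorname{osc}_h$.

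It remains to correct the divergence. Given $v\in U_h$, let $w$ be continuous and multilinear on each cell. Take $w=0$ at boundary vertices, and at every other vertex let $w$ be the mean of the adjacent values of $v$. A vertex value of $w$ differs from an adjacent value $v_M$ by at most the sum of the jumps of $v$ around that vertex. Therefore

$$
\|\nabla w\|^2+\sum_M\bigl(h^{-2}\|w-v_M\|_M^2+h^{-1}\|w-v_M\|_{\partial M}^2\bigr)\le C\|v\|_{1,h}^2 .
$$

The face means $w_F$ are single-valued and vanish on $\partial\Omega$. Cellwise integration by parts gives

$$
(\operatorname{div}_h\tau^0+f,v)=(f,v-w)+(\sigma-\bar\sigma,\nabla w)+\sum_M\sum_{F\subset\partial M}\int_F(\bar\sigma-\tau^0)|_M\,n\cdot(w_F-v_M).
$$

Each term is bounded by $C\operatorname{osc}_h\|v\|_{1,h}$. By (4.1), there is $\tau^1\in\Sigma_h^{\rm s}$ with $\operatorname{div}_h\tau^1=\operatorname{div}_h\tau^0+f$ and $\|\tau^1\|\le C\operatorname{osc}_h$. Take $\tau_*=\tau^0-\tau^1$. ∎

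**Theorem 4.6** (Accuracy of the lower bound). *For (D) and (P), the symmetric scheme satisfies*

$$
\|\sigma-\sigma_h\|_{\mathcal A}+\|\sigma-R\sigma_h\|_{\mathcal A}+\mu_0^{1/2}\|\Pi u-u_h\|_{1,h}\le C\mu_0^{-1/2}\operatorname{osc}_h,
$$

$$
|\mathcal E-\mathcal E_h|\le C\mu_0^{-1}\operatorname{osc}_h^2 ,
$$

*where $C$ depends only on $d$.*

*Proof.* Test (2.3) with $\tau\in\Sigma_h^{\rm s}$ and (2.1) with $R\tau$, and subtract. By Lemma 3.1,

$$
(u_h-\Pi u,\operatorname{div}_h\tau)=(\sigma-\sigma_h,\tau)_{\mathcal A}+(\sigma-\Pi\sigma,R\tau-\tau)_{\mathcal A}. \tag{4.5}
$$

Choose $\tau=\tau_*-\sigma_h$. Its discrete divergence vanishes, so the left side is zero and $\|R\tau-\tau\|_{\mathcal A}\le2\|\tau\|_{\mathcal A}$. Hence

$$
\|\tau_*-\sigma_h\|_{\mathcal A}\le\|\sigma-\tau_*\|_{\mathcal A}+2\|\sigma-\Pi\sigma\|_{\mathcal A},
$$

and Lemma 4.5 gives the bound for $\sigma-\sigma_h$.

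For general $\tau$ we have $\|R\tau-\tau\|\le2\|\tau\|$. The right side of (4.5) is then at most $C\mu_0^{-1}\operatorname{osc}_h\|\tau\|$, and (4.1) gives the displacement bound.

Finally,

$$
\|\sigma_h-\Pi\sigma_h\|_{\mathcal A}\le\|\sigma-\sigma_h\|_{\mathcal A}+\|\sigma-\Pi\sigma\|_{\mathcal A}\le C\mu_0^{-1/2}\operatorname{osc}_h .
$$

Since $\Pi R\sigma_h=\Pi\sigma_h$, subtracting $\|\Pi\sigma_h\|_{\mathcal A}^2$ from both sides of the summed inequality (3.3) gives

$$
\|R\sigma_h-\Pi\sigma_h\|_{\mathcal A}^2\le\|\sigma_h-\Pi\sigma_h\|_{\mathcal A}^2+\frac{h^2\|f\|^2}{24\mu_0}\le C\mu_0^{-1}\operatorname{osc}_h^2 .
$$

The triangle inequality now bounds $\sigma-R\sigma_h$. The energy estimate follows from (4.3), because its last two terms equal $\|\sigma_h-\Pi\sigma_h\|_{\mathcal A}^2-\|R\sigma_h-\Pi\sigma_h\|_{\mathcal A}^2$. ∎

For a fixed voxel medium and fixed data, $\operatorname{osc}_h\to0$ under subdivision, so $\mathbb C_h^*$ converges to $\mathbb C^*$ from below. If $\sigma$ belongs to $H^r$ in each phase, with $0<r\le1$, the energy error is $O(h^{2r})$. Jumps of the stress or the rotation across interfaces cost no accuracy.

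## 5. Examples and sharpness

The first two examples show that the smaller rotation spaces do not satisfy Theorem 4.2. The third shows that its load term cannot be removed.

### 5.1. A two-phase laminate

In (P), take two homogeneous layers normal to $e_1$, resolved by the grid, with shear moduli $\mu_+\ne\mu_-$. Let $m=\int_\Omega\mu^{-1}$. For a skew matrix $K$ and a vector $b\perp e_1$, the data $H=K+m\,b\otimes e_1$ have the exact solution

$$
H+\nabla u=K+\mu^{-1}b\otimes e_1,\qquad \sigma=b\otimes e_1+e_1\otimes b. \tag{5.1}
$$

Its rotation is $\gamma=K+(2\mu)^{-1}(b\otimes e_1-e_1\otimes b)$. Thus $\gamma$ has a constant part and a part proportional to $1/\mu$. Each of $\Gamma^{\rm c}$ and $\Gamma^{\rm w}$ represents only one of them.

**Proposition 5.1** (Necessity of additional rotations). *For the solutions (5.1), the following hold.*

1. *The symmetric scheme gives $\sigma_h=\sigma$ and $\mathcal E_h=\mathcal E$.*
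2. *If $\dim\Gamma_a<\frac12d(d-1)+d-1$ at some interface vertex, then $\mathcal E_h^\Gamma>\mathcal E$ for some $K$ and $b$.*
3. *For $\Gamma=\Gamma^{\rm c}$ or $\Gamma^{\rm w}$ and $H=\frac m2(e_1\otimes e_2+e_2\otimes e_1)$,*
$$
\mathcal E_h^\Gamma-\mathcal E=\|\sigma_h^\Gamma-\sigma\|_{\mathcal A}^2\ge ch,
$$
*where $c>0$ depends only on $\mu_\pm$ and $m$.*

*Proof.* Since $u$ is continuous and affine on each cell, $(\operatorname{div}_h\tau,\Pi u)=-(\tau,\nabla u)$ for $\tau\in\Sigma_h$. Hence $\ell_h(\tau)=(\tau,\mathcal A\sigma+\gamma)$ whenever $\operatorname{div}_h\tau=0$. Substituting $\tau=\sigma+\omega$ in (2.4) gives

$$
\mathcal E_h^\Gamma-\mathcal E=\max_\omega\bigl\{2(\omega,\gamma)-\|\omega\|_{\mathcal A}^2\bigr\}=\|\sigma_h^\Gamma-\sigma\|_{\mathcal A}^2, \tag{5.2}
$$

where $\omega\in\Sigma_h^\Gamma$ and $\operatorname{div}_h\omega=0$. Symmetric fields are orthogonal to $\gamma$, which proves (1).

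Suppose that (5.2) vanishes. Then $\omega\mapsto(\omega,\gamma)$ vanishes on the kernel of $\operatorname{div}_h$ in $\Sigma_h^\Gamma$, so it equals $(\operatorname{div}_h\omega,v)$ for some $v\in U_h$. Testing with symmetric $\omega$ and using (4.1) shows that $v$ is constant. Therefore $\gamma$ annihilates every $\Sigma_a^\Gamma$.

At an interface vertex, the rotations of (5.1) form a space of dimension $\frac12d(d-1)+d-1$. This space embeds in the dual of $\Sigma_a$. Indeed, for $j\ge2$ the field $e_i\otimes e_j$, restricted to either side of the interface in $\mathcal D_a$, belongs to $\Sigma_a$, and these fields detect every entry of $\gamma$ up to skew symmetry. The annihilator of $\Sigma_a^\Gamma$ has dimension at most $\dim\Gamma_a$. This proves (2).

For (3), we have $b=e_2$ and $\gamma_{12}=\frac12(m-\mu^{-1})$. Put $p=1$ for $\Gamma^{\rm c}$ and $p=\mu$ for $\Gamma^{\rm w}$. Let $\omega=\pm p_\pm\,e_1\otimes e_2$ on the two strips of width $h/2$ adjoining one interface, and $\omega=0$ elsewhere. This field is admissible in (5.2). Optimizing over its multiples gives

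$$
\mathcal E_h^\Gamma-\mathcal E\ge h\,\frac{[\![p\gamma_{12}]\!]^2}{p_+^2/\mu_++p_-^2/\mu_-},
$$

where $[\![\cdot]\!]$ is the jump across the interface. It is nonzero for both choices of $p$. ∎

Both established rotation spaces therefore overestimate the effective shear modulus of a laminate. Their stress error is at least of order $h^{1/2}$, although the exact stress is constant.

### 5.2. A torque on a stiff inclusion

Take (D) on $(0,1)^2$ with $g=0$. Let $D=(1/3,2/3)^2$, with $\mu=\kappa$ in $D$ and $\mu=1$ outside, and let $\lambda\ge0$ be any cellwise constant function. This includes the medium of [10, Section 5.2]. Put $s(x)=\operatorname{sgn}(x-\frac12)$ and apply the load $f=s(x)\mathbf 1_De_2$.

**Proposition 5.2** (Locking of the weighted rotation). *If $\kappa\ge100$, $h\le1/24$, and $1/h$ is divisible by $6$, then*

$$
(f,u_h^{\rm w})\le\frac5{\kappa h}\,(f,u),\qquad\text{whereas}\qquad (f,u_h)\ge(f,u)-\frac{h^2}{216\kappa}.
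$$

*Proof.* The second inequality is Theorem 4.2, since $\|f\|^2=1/9$.

To bound the exact compliance from below, let $r$ be the distance from the center of the square and put $w=\varphi(r)(\frac12-y,\,x-\frac12)$. Here $\varphi=1$ for $r^2\le1/18$, $\varphi=(r^{-2}-4)/14$ for $1/18\le r^2\le1/4$, and $\varphi=0$ beyond. The field $w$ is divergence-free and is a rigid rotation on $D$. Its elastic energy is $\int(r\varphi')^2\,dx\,dy=2\pi/7$, and $(f,w)=1/108$. Hence

$$
(f,u)\ge\frac{7}{2\pi\cdot108^2}>9.5\cdot10^{-5}. \tag{5.3}
$$

By (2.4), $(f,u_h^{\rm w})\le\|\tau\|_{\mathcal A}^2$ for any $\tau\in\Sigma_h^{\rm w}$ with $\operatorname{div}_h\tau=-f$. We construct one whose first row is zero. Let $\phi(x)=\frac16-|x-\frac12|$. For each vertex $a=(x_a,\frac23)$ with $\frac13<x_a<\frac23$, set

$$
\tau_{21}=\frac{2\phi(x_a)}{3h}\ \text{ in the lower half of }\mathcal D_a,\qquad \tau_{21}=-\frac{2\phi(x_a)}{3\kappa h}\ \text{ in the upper half},
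$$

and let $\tau_{21}=0$ elsewhere. Then $\int_{\mathcal D_a}\mu^{-1}\tau_{21}=0$ at every vertex, which is the weighted symmetry condition.

In the columns meeting $D$, give $\tau_{22}$ the following value on the subcells touching the horizontal face at height $y$:

$$
\tau_{22}=\begin{cases}-s(x)\,(y-\frac13),&\frac13\le y<\frac23,\\ -s(x)/(3\kappa),&y>\frac23.\end{cases}
$$

Let $\tau_{22}=0$ on all other subcells, including those touching $y=\frac23$.

In the top row of $D$, the entries $\tau_{21}$ and $\tau_{22}$ contribute $-s/(3h)$ and $s/(3h)-s$ to the divergence. In the row above, they contribute $s/(3\kappa h)$ and $-s/(3\kappa h)$. The other rows of $D$ have divergence $-s$, and the remaining cells have divergence zero. Thus $\operatorname{div}_h\tau=-f$.

Using $\mathcal A\tau:\tau\le|\tau|^2/(2\mu)$ and $\sum_ah\phi(x_a)^2=\frac1{324}+\frac{h^2}{18}$, we obtain

$$
\|\tau\|_{\mathcal A}^2\le\frac{1+\kappa^{-1}}{9\kappa h}\Bigl(\frac1{324}+\frac{h^2}{18}\Bigr)+\frac1{486\kappa}+\frac1{162\kappa^2}\le\frac{4.5\cdot10^{-4}}{\kappa h}.
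$$

Comparison with (5.3) completes the proof. ∎

For $\kappa=10^4$ and the grids $24^2,\dots,192^2$ used in [10], the factor $5/(\kappa h)$ is below $1/10$. This is consistent with the convergence reported there. In the manufactured solution of that test, $2\mu\gamma$ is smooth and the displacement of the inclusion is only $O(1/\kappa)$, so no rigid rotation has to be represented.

### 5.3. The load term near incompressibility

Take (D) with constant coefficients and $g=0$. Let $a$ be a vertex with $a+(-2h,2h)^d\subset\Omega$, and put $f=-\operatorname{div}_hI_a$. By (2.4),

$$
(f,u_h)\le\|I_a\|_{\mathcal A}^2=\frac{dh^d}{d\lambda+2\mu}\longrightarrow0\qquad(\lambda\to\infty).
$$

The load $f$ has tangential jumps across the outer faces of the cells containing $a$, so it is not a gradient. Hence $(f,w)\ne0$ for some smooth divergence-free $w$ supported in $a+(-2h,2h)^d$. Testing with $w$ and scaling gives $(f,u)\ge ch^2\|f\|^2/\mu$ for all $\lambda$, with $c>0$ depending only on $d$. A term of the order stated in (4.2) is therefore necessary for large Lamé ratios.

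## 6. Concluding remarks

The rotation space decides whether a condensed multipoint stress operator can be stiffer than the body. With one rotation per vertex it can, and weighting by $1/\mu$ allows an overestimate that grows without bound with the contrast. With subcell rotations, a system with the same unknowns and stencil gives a convergent lower bound for the effective stiffness of every isotropic voxel medium with $\lambda\ge0$. Combined with any conforming displacement solution, it encloses the exact tensor.

The cell inequality uses both isotropy and cubical cells, and we make no claim for anisotropic phases or stretched grids. Theorem 4.6 measures stress in the complementary energy norm, which does not control the pressure as $\lambda\to\infty$. Preconditioning the symmetric scheme uniformly in the material contrast is not addressed here.
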